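\documentclass[10pt,a4paper,oneside]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\df}{def}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent\textit{Proof}\ }{\hfill$\Box$\medskip}

\begin{document}

\title{Linear Tree Codes Cannot Beat\\ the Gilbert--Varshamov Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that the Gilbert--Varshamov bound is an upper bound for linear tree codes.
A tree code is linear if its codewords form a group under letterwise addition.
It need not be time-invariant.
We prove that over a fixed alphabet of size $q$, linear tree codes of rate $R$
and unbounded depth have distance at most $h_q^{-1}(1-R)$.
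Random convolutional codes approach this value when windows of bounded length
are exempted, so the bound is exact.
Thus the algebraic geometry codes which beat random block codes have no
analogue among linear tree codes.
It also follows that four bits per letter, as in Peczarski's binary tree code
of distance $1/2$, is the minimum for linear codes.
The proof combines an entropy argument on many scales, the polynomial
Freiman--Ruzsa theorem and the FKG inequality.
It does not cover nonlinear codes.
\end{abstract}

\section{Introduction}

We study the tree codes of Schulman \cite{Schulman}.
Such a code labels the arcs of a rooted tree with letters from an alphabet of
size $q$.
It has distance $\alpha$ if any two paths, followed for $l$ steps from the node
where they split, carry different letters in at least $\alpha l$ places.
For a $d$-ary tree the rate is $R=\log_qd$.
Tree codes are the basic tool for protecting interactive protocols against noise.
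The size of the alphabet determines the overhead of the protection.

How small can the alphabet be?
Peczarski \cite{Peczarski} lowered Schulman's 95 letters to 16 for a binary tree
and distance $1/2$.
His code is the convolution of the input with a random sequence.
Pudl\'ak \cite{Pudlak} developed the general theory of linear tree codes,
including a Singleton bound.
Cohen and Samocha \cite{CS} showed that a binary tree code of positive distance
needs exactly four letters.
After the progress in \cite{CHS}, explicit codes over a constant alphabet were
found by Dittmer and Ostrovsky \cite{DO} and by Wang \cite{Wang}, whose codes are
linear.

Much less is known about limits.
There are lower bounds on the field size of convolutional codes which meet the
Singleton bound exactly \cite{Chen}.
Apart from such extreme cases, the published bounds that we know are inherited
from block codes.
They leave a wide gap above random codes, and for block codes a part of this gap
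is real.
For every square prime power $q\geq49$, algebraic geometry codes beat random codes
on an interval of rates \cite{TVZ}.

All logarithms and entropies below are to the base $q$, unless another base is
shown.
Let
$$h_q(\delta)=\delta\log(q-1)-\delta\log\delta-(1-\delta)\log(1-\delta).$$
For $0<R<1$ the \emph{Gilbert--Varshamov distance} $\delta_q(R)$ is the solution
of $h_q(\delta)=1-R$ in $(0,1-1/q)$.
The following standard lemma says what random convolution achieves.
Compare \cite{Peczarski,Pudlak}.

\begin{lemma}\label{random}
Let $\mathbb F$ be a finite field, $1\leq k<r$, $q=|\mathbb F|^r$ and
$0<\alpha<\delta_q(k/r)$.
There are a number $l_0$ and linear maps
$t_0,t_1,\ldots\colon\mathbb F^k\to\mathbb F^r$, with $t_0$ injective, such that
the following holds.
If $x_1\neq0$ and $c_j=\sum_{i=1}^jt_{j-i}x_i$, then for every $l\geq l_0$ at least
$\alpha l$ of the letters $c_1,\ldots,c_l$ are nonzero.
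\end{lemma}

\begin{proof}
Fix $t_0$ and choose the other maps uniformly and independently.
For a fixed input with $x_1\neq0$ the letters $c_2,\ldots,c_l$ are uniform and
independent.
Hence the condition fails at length $l$ with probability at most
$q^{lk/r}q^{lh_q(\alpha)}q^{1-l}$.
This decreases exponentially, so the sum over $l\geq l_0$ is less than $1$ for
large $l_0$.
\end{proof}

We prove that no linear tree code of unbounded depth does better.
The reason is that a tree code must work on all scales at once.
Many scales then look alike, and on those scales the code is forced to behave like
a random one.

Several ideas are borrowed.
Finding scales on which entropy stops growing, and then applying an inverse theorem,
is Hochman's method for self-similar measures \cite{Hochman}.
Our inverse theorem comes from the work of Gowers, Green, Manners and Tao
\cite{GGMT}.
Cohen, Schulman and Srivastava \cite{CSS} used entropy on many scales to bound the
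rate of tree codes which have an additional property called immediacy.
The quantity that we maximize is modelled on the count of light words in a
concatenated code \cite{Thommesen}.
Our random supports are the random cluster representation from statistical physics
\cite{ES}.

\section{Tree Code}

Let $A$ be a finite abelian group with $q\geq2$ elements.
The weight $\wt(c)$ of a word over $A$ is the number of its nonzero letters.

\begin{definition}
A \emph{linear tree code over $A$ of depth $n$, distance $\alpha$ and lag $l_0$} is
a subgroup $C\leq A^n$ with the following property.
If $a$ is the first nonzero position of a word $c\in C$, then
$\wt(c_a\ldots c_{a+l-1})\geq\alpha l$ whenever $l_0\leq l\leq n-a+1$.
The \emph{rate} of $C$ is $\log|C|/n$.
\end{definition}

If the label strings of a tree code in Schulman's sense form a group, then they
satisfy this definition with $l_0=1$.
We do not require regular branching or invariance under shifts.

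\begin{theorem}\label{main}
Let $0<R<1$ and $\alpha>\delta_q(R)$.
For every $l_0$ there is $n_0$ such that every linear tree code over $A$ of depth
$n\geq n_0$, distance $\alpha$ and lag $l_0$ has rate less than $R$.
\end{theorem}

By Lemma \ref{random} the bound is sharp.
For $A=\mathbb F^r$ and rate $k/r$, the supremum of the distances attained with
bounded lag and unbounded depth equals $\delta_q(k/r)$.

For a binary tree with $r$-bit letters we have $q=2^r$ and $R=1/r$.
For $r=2,3,4$ the supremum is about $0.189$, $0.373$ and $0.512$, respectively.
So deep linear $3$-bit codes of distance $1/2$ do not exist, and the $4$-bit code of
\cite{Peczarski} uses the fewest possible bits.

Now fix $R$ and ask for distance $1-R-\varepsilon$, close to the Singleton bound.
With $\delta=\delta_q(R)$, Theorem \ref{main} gives
$$\varepsilon\geq1-R-\delta=
\frac{h_2(\delta)-\delta\log_2\frac q{q-1}}{\log_2q}.$$
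Hence linear tree codes of unbounded depth need
$q\geq2^{(1-o(1))h_2(R)/\varepsilon}$ as $\varepsilon\to0$.
For block codes $q=O(\varepsilon^{-2})$ is enough \cite{TVZ}.

\medskip
The proof occupies the next three sections.
We begin with notation.
From now on the lengths of words and windows are powers of two.
The \emph{$m$-windows} are the consecutive intervals of length $m$ which partition
$\{1,\ldots,n\}$.
A subgroup of $A^n$ is an \emph{$m$-product} if it is a direct product of subgroups
on the $m$-windows.
The restriction of a word $y$ to a window $W$ is $y_W$.
For a subgroup $E$ we put
$$E_W=\{y_W: y\in E,\ y\mbox{ vanishes to the left of }W\},\qquad
E^{[m]}=\prod_{|W|=m}E_W.$$
Subgroups of a linear tree code $E$, and the groups $E_W$, are linear tree codes with
the same distance and lag.

We write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy.
The symbol $U_K$ denotes a uniform element of a group $K$, independent of everything
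else.
Thus $H(z+U_K)=H(z\bmod K)+\log|K|$.

Let $W_1,W_2,\ldots$ be the $m$-windows.
Restrict both a word $y$ and the group $E$ to $W_1\cup\ldots\cup W_j$, and let
$s_j(y)$ be the class of the first modulo the second.
We call $s_j(y)$ the \emph{prefix syndrome}.
It determines $s_{j-1}(y)$, and the last prefix syndrome is $y\bmod E$.
When the letters of $y$ before $W_j$ are fixed, $s_j(y)$ and
$y_{W_j}\bmod E_{W_j}$ determine each other.

\begin{lemma}\label{cut}
\begin{enumerate}
\item[(a)] $|E^{[m]}|=|E|$, and $(E^{[N]})^{[m]}=E^{[m]}$ for $m\leq N$.
\item[(b)] If $K$ is an $m$-product then $|K+E^{[m]}|\leq|K+E|$.
\item[(c)] Every random word $z$ satisfies
$$H(z\bmod E)\geq\sum_jH(z_{W_j}\bmod E_{W_j}\mid z_{W_1},\ldots,z_{W_{j-1}}).$$
If the $m$-windows of $z$ are independent, the right side is $H(z\bmod E^{[m]})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The words of $E$ which vanish on the first $j$ windows form a chain of subgroups with
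quotients $E_{W_j}$.
This gives the first part of (a), and the second is immediate.
Since $(K\cap E)^{[m]}\leq K\cap E^{[m]}$, we get (b).
For (c) write $H(z\bmod E)=\sum_jH(s_j(z)\mid s_{j-1}(z))$ and condition the $j$-th
term on all earlier letters.
\end{proof}

\section{Entropy of Syndrome}

For independent random elements of an abelian group we use the
Kaimanovich--Vershik inequality \cite{KV},
\begin{equation}\label{kv}
H(X+Y+Z)-H(X+Y)\leq H(Y+Z)-H(Y).
\end{equation}
The Ruzsa distance is $d[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are
independent copies of $X,Y$.
Both $H(X'-Y')-H(X)$ and $H(X'-Y')-H(Y)$ lie between $0$ and $2d[X;Y]$.
We quote the entropy form of the polynomial Freiman--Ruzsa theorem.

\begin{theorem}[\cite{GGMT}]\label{pfr}
Let $\Gamma$ be a finite abelian group with $q\Gamma=0$.
For any random elements $X,Y$ of $\Gamma$ there is a subgroup $K$ with
$d[X;U_K]=O(d[X;Y])$.
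The implied constant depends only on $q$.
\end{theorem}

\begin{lemma}\label{inverse}
For every $u>0$ there is $C_u$, depending only on $u$ and $q$, with the following
property.
Let $q\Gamma=0$ and $\log|\Gamma|\leq m$.
Let $X,Y$ take values in $\Gamma$, let $Z$ take finitely many values, and let $X$ be
independent of $(Y,Z)$.
Then some $K\leq\Gamma$ satisfies $H(Y\bmod K\mid Z)\leq um$ and
$$H(X+U_K)-H(X)\leq um+C_u\bigl(H(X+Y\mid Z)-H(X)\bigr).$$
\end{lemma}

\begin{proof}
Put $g=H(X+Y\mid Z)-H(X)$ and let $u'>0$ be small.
Take independent copies $(Y_i,Z_i)$ of $(Y,Z)$.
The numbers $a_k=H(Y_1+\ldots+Y_k\mid Z_1,\ldots,Z_k)$ lie in $[0,m]$.
Hence $a_{2k}-a_k\leq u'm$ for some power of two $k\leq2^{1/u'}$.
Let $T^z$ be the sum of $k$ copies conditioned on $(Z_1,\ldots,Z_k)=z$.
Define
$$f_1(z)=\EE_{z'}\,d[T^z;-T^{z'}],\qquad f_2(z)=H(X+T^z)-H(X).$$
Both functions are nonnegative.
The mean of $f_1$ is $a_{2k}-a_k$, and the mean of $f_2$ is at most $kg$ by
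(\ref{kv}).
Fix $z$ with $f_1(z)\leq3u'm$ and $f_2(z)\leq3kg$.
Theorem \ref{pfr} gives $K$ with $d[T^z;U_K]=O(u'm)$.

Adding an independent summand does not decrease entropy.
So (\ref{kv}) gives
\begin{align*}
H(X+U_K)-H(X)&\leq f_2(z)+H(T^z+U_K)-H(T^z)\leq3kg+O(u'm),\\
H(Y\bmod K\mid Z)&\leq\EE_{z'}H(U_K+T^z+T^{z'})-H(U_K)\\
&\leq H(U_K+T^z)-H(U_K)+2f_1(z)=O(u'm).
\end{align*}
It remains to take $u'$ small enough.
\end{proof}

For every subgroup $K$ we have
$H(z\bmod E)\leq H(z\bmod K)+\log|(K+E)/E|$.
The next lemma says that if cutting $E$ into windows hardly changes the left side,
then some product group $K$ nearly gives equality.

\begin{lemma}\label{rank}
For every $\zeta>0$ there is $\zeta'>0$, depending only on $\zeta$ and $q$, with the
following property.
Let $P\leq A^n$ be an $m$-product and $E\leq P$.
Let $z$ be a random word in a fixed coset of $P$, with independent $m$-windows.
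If $H(z\bmod E)\leq H(z\bmod E^{[m]})+\zeta'n$, then some $m$-product $K\leq P$
satisfies
$$H(z\bmod E)\geq H(z\bmod K)+\log|(K+E)/E|-\zeta n.$$
\end{lemma}

\begin{proof}
After a translation we may assume $z\in P$.
Put $u_0=\zeta/4$ and choose $0<u_{i+1}\leq u_i/2$ with
$2u_{i+1}C_{u_i/2}\leq\zeta/4$.
Let $k=\lceil2/\zeta\rceil$ and $\zeta'=u_k$.
Define
$$\phi(u)=\min\{\log|E'|:E'\leq E,\ H(z\bmod E')\leq H(z\bmod E)+un\}.$$
For some $i<k$ we have $\phi(u_{i+1})\leq\phi(u_i)+\zeta n/2$.
Let $E'$ attain $\phi(u_{i+1})$, and put $X_j=z_{W_j}\bmod E'_{W_j}$.
Since $E'_W\leq E_W$, the hypothesis and Lemma \ref{cut}(c) give
\begin{equation}\label{nogain}
\sum_jH(X_j)\leq H(z\bmod E')\leq\sum_jH(X_j)+2u_{i+1}n.
\end{equation}

Let $\tilde z$ be an independent copy of $z$.
Put $Z=\tilde z\bmod E'$ and $Y_j=-\tilde z_{W_j}\bmod E'_{W_j}$.
Let $y$ be $\tilde z$ with its $j$-th window replaced by $z_{W_j}$.
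Then $y$ has the law of $z$.
For the prefix syndromes of $E'$ we get
$$H(s_j(z)\mid s_{j-1}(z))=H(s_j(y)\mid s_{j-1}(\tilde z))
\geq H(s_j(y-\tilde z)\mid Z)=H(X_j+Y_j\mid Z),$$
because $Z$ determines $s_j(\tilde z)$.
By (\ref{nogain}) the numbers $H(X_j+Y_j\mid Z)-H(X_j)$ sum to at most $2u_{i+1}n$.

Apply Lemma \ref{inverse} with $u=u_i/2$ in each group $P_{W_j}/E'_{W_j}$.
We obtain an $m$-product $K$ with $(E')^{[m]}\leq K\leq P$, such that
$H(\tilde z\bmod K\mid Z)\leq u_in/2$ and
$$H(z\bmod K)+\log|K|-\log|E'|\leq\sum_jH(X_j)+(u_i/2+\zeta/4)n
\leq H(z\bmod E)+\zeta n/2.$$
The first property gives $H(z\bmod(E'\cap K))\leq H(z\bmod E)+u_in$.
Hence $\log|E\cap K|\geq\phi(u_i)\geq\log|E'|-\zeta n/2$.
Substituting this into the second property completes the proof.
\end{proof}

\section{Random Supports}

Let $G\leq A^W$, $\beta>0$ and $\lambda=q^{-\beta}$.
Put $F_G(\beta)=\log\sum_{e\in G}\lambda^{\wt(e)}$.
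Let $\mu_\beta$ be the law on $G$ proportional to $\lambda^{\wt(e)}$.
Its mean weight is $-F_G'(\beta)$, which is nonincreasing in $\beta$.
Every random word $z\in G$ satisfies
\begin{equation}\label{gibbs}
0\leq D(z\|\mu_\beta)=F_G(\beta)+\beta\,\EE\wt(z)-H(z).
\end{equation}

For $S\subseteq W$ let $G(S)$ be the group of words of $G$ supported in $S$.
Draw $e$ from $\mu_\beta$, and form $S$ by adding to the support of $e$ each other
position independently with probability $\lambda$.
Call the joint law $P_\beta$.
It gives to a pair $(S,e)$ with $e\in G(S)$ a probability proportional to
$\lambda^{|S|}(1-\lambda)^{|W|-|S|}$.
So $e$ is uniform on $G(S)$ when $S$ is given.

We have $|G(S)|\,|G(S')|\leq|G(S\cup S')|\,|G(S\cap S')|$.
Hence the law of $S$ is log-supermodular, and the FKG inequality \cite{FKG} applies.
It says that any two increasing functions of $S$ have nonnegative covariance.

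\begin{lemma}\label{fk}
Let $K\leq G$.
\begin{enumerate}
\item[(a)] No coset of $K$ has greater $\mu_\beta$-probability than $K$.
\item[(b)] $F_G(\beta)-F_K(\beta)$ is nonincreasing in $\beta$ and at most
$\log|G/K|$.
\item[(c)] If a random pair $(S,z)$ has relative entropy $D$ with respect to
$P_\beta$, then
$$\EE|S|=\lambda|W|+(1-\lambda)\,\EE\wt(z)+O\bigl(\sqrt{D|W|}\bigr).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Given $S$, the class $e\bmod K$ is uniform on the group $(G(S)+K)/K$.
This proves (a) and shows that
$$q^{F_K(\beta)-F_G(\beta)}=\EE\,|(G(S)+K)/K|^{-1}.$$
The function under the expectation decreases in $S$.
Increasing $\beta$ multiplies the law of $S$ by another decreasing function.
So (b) follows from the FKG inequality.
For (c) condition on $z$.
Relative entropy with respect to a product law is at least the sum of the relative
entropies of the coordinates.
Apply Pinsker's inequality at each zero position of $z$, and then the Cauchy--Schwarz
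inequality.
\end{proof}

Fix $\delta,\eta\in(0,1)$.
We measure the supply of words of relative weight $\delta$ in $G$ by
$$\Ent(G)=\min_{\beta\geq\eta}\bigl(F_G(\beta)+\beta\delta|W|\bigr).$$
This quantity is superadditive under direct products.
By Lemma \ref{fk}(b), $\Ent(G)-\Ent(K)\leq\log|G/K|$.
We write $x_+=\max(x,0)$.

\begin{lemma}\label{compare}
Let $K\leq G$ and $\beta\geq\eta$.
Every random word $z\in G$ satisfies
$$\Ent(G)-\Ent(K)\leq H(z\bmod K)+D(z\|\mu_\beta)
+(\beta-\eta)\bigl(\delta|W|-\EE\wt(z)\bigr)_+.$$
\end{lemma}

\begin{proof}
Let $\beta'$ attain $\Ent(K)$, let $b=\min(\beta,\beta')$ and let $w=\EE\wt(z)$.
Apply (\ref{gibbs}) on each coset of $K$ and use Lemma \ref{fk}(a).
This gives $H(z\mid z\bmod K)\leq F_K(b)+bw$.
Hence
$$H(z\bmod K)+D(z\|\mu_\beta)\geq F_G(\beta)-F_K(b)+(\beta-b)w.$$
If $\beta'\geq\beta$, then by Lemma \ref{fk}(b) the right side is at least
$F_G(\beta')-F_K(\beta')\geq\Ent(G)-\Ent(K)$.
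Otherwise it is at least $\Ent(G)-\Ent(K)+(\beta-\beta')(w-\delta|W|)$.
\end{proof}

The last lemma of this section will let us prescribe the coset of a light word.

\begin{lemma}\label{cheap}
Let $S$ be drawn from $P_\beta$ and let $0<\theta<1$.
Suppose that $G'\leq G$ satisfies
$\EE\log|G'(S)/K(S)|\geq\theta\log|G'/K|$ for all $K\leq G'$.
Then every coset of every $K$ in $G'$ meets $G'(S)$ with probability at least
$|G'/K|^{-C}$, where $C=\frac2\theta\left(2+\log_2\frac2\theta\right)$.
\end{lemma}

\begin{proof}
We use induction on the size of $\Gamma=G'/K$.
The case $|\Gamma|=1$ is clear.
Let $V_S$ be the image of $G'(S)$ in $\Gamma$, and let $p(a)=\Pr(a\in V_S)$.
The FKG inequality gives $p(a+a')\geq p(a)p(a')$.

By the hypothesis, $|V_S|\geq|\Gamma|^{\theta/2}$ with probability at least
$\theta/2$.
The probability that $V_S$ contains an element with $p<\theta/(2|\Gamma|)$ is less
than $\theta/2$.
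So there is a subgroup $V$ with $|V|\geq|\Gamma|^{\theta/2}$ on which
$p\geq\theta/(2|\Gamma|)$.

Let $a\in\Gamma$.
By induction $a+V$ meets $V_S$ with probability at least
$|\Gamma|^{-C(1-\theta/2)}$.
Hence some $a'\in a+V$ has $p(a')\geq|\Gamma|^{-C(1-\theta/2)-1}$.
Since $|\Gamma|\geq2$, we get
$p(a)\geq p(a')p(a-a')\geq\frac\theta2|\Gamma|^{-C(1-\theta/2)-2}\geq|\Gamma|^{-C}$.
\end{proof}

\section{Light Codeword}

We now prove Theorem \ref{main}.
Call a subgroup \emph{good} if it is a linear tree code of distance $\alpha$ and lag
$l_0$.
Suppose that there are good groups of rate at least $R$ and arbitrarily large depth.
Fix $\delta$ with $\delta_q(R)<\delta<\min(\alpha,1-1/q)$, and put
$$\eta=\frac{R-1+h_q(\delta)}4,\qquad\omega=\frac{\alpha-\delta}3,\qquad
\sigma=\delta+\omega.$$
We choose positive constants $\theta,\varepsilon,\kappa,\gamma$ in this order, each
sufficiently small in terms of all earlier ones.
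We take $1/\varepsilon$ to be a power of two.
Constants in $O(\cdot)$ depend only on $q,R,\alpha,\delta$.
Constants in $O_\varepsilon(\cdot)$ may also depend on $\theta$ and $\varepsilon$.

The plan is as follows.
We place a good group inside a product group so that the predicted number of light
codewords is almost maximal.
We show that, on long windows, typical cosets of the code then contain light words.
Finally we build a codeword window by window and show that the cosets which it meets
are typical.

\subsection{Converting Code into Extremal Pair}

An \emph{$(m,N)$-pair} consists of an $m$-product $G\leq A^N$ and a good group
$E\leq G$.
Its \emph{value} is
$$\frac1N\Bigl(\sum_{|W|=m}\Ent(G_W)-(1+\eta)\log|G|+\log|E|\Bigr).$$
The value is at most $\eta+\log|E|/N$.
It equals the average of the values of the pairs $(G_J,E_J)$ over the windows $J$ of
any fixed length at least $m$.
So the maximal value $\nu(m,N)$ is nonincreasing in $N$.
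Put $\nu=\sup_m\lim_N\nu(m,N)$.

Cutting very deep codes into intervals, we find for each $N$ a good subgroup of $A^N$
of rate at least $R$.
By (\ref{gibbs}), $\Ent(A)\geq h_q(\delta)$.
Taking $G=A^N$ and $m=1$ we get $\nu\geq3\eta$.

Say that $N$ is \emph{far above} $m$ if $N>m$ and $\nu(m,N)\leq\nu+\gamma$.
This holds for all large $N$.
Fix $\ell$ such that $\nu(\ell,N)\geq\nu-\gamma$ for all $N\geq\ell$.
The $\ell$-windows will be called \emph{blocks}.
Let $n$ be sufficiently large, and fix an $(\ell,n)$-pair $(G,E)$ of value at least
$\nu-\gamma$.
All other lengths chosen below are bounded independently of $n$.

For $K\leq G$ put $\ind K=\log|G/K|$.
If $K$ is an $m$-product and $m\geq\ell$, put
$$\Delta_m(K)=\sum_{|W|=m}\bigl(\Ent(G_W)-\Ent(K_W)\bigr).$$

\begin{lemma}\label{extremal}
Let $K\leq G$ be an $m$-product, $m\geq\ell$, and let $N$ be far above $m$.
Then
\begin{align}
\Delta_m(K)&\geq\log|G/(K+E^{[N]})|+\eta\ind K-2\gamma n,\label{margin}\\
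\log|E^{[N]}/(K\cap E^{[N]})|&\geq\eta\ind K-2\gamma n.\label{closure}
\end{align}
\end{lemma}

\begin{proof}
On each $N$-window $J$ the pair $(K_J,K_J\cap E_J)$ has value at most $\nu+\gamma$.
Compare the average of these values with the value of $(G,E)$, and use the
superadditivity of $\Ent$.
This gives (\ref{margin}).
Together with $\Delta_m(K)\leq\ind K$ it gives (\ref{closure}).
\end{proof}

The error $\gamma$ may be much larger than $1/\ell$, whereas we shall need an
accuracy much better than $1/\ell$.
Random supports will close this gap.

\subsection{Converting Extremal Pair into Random Support}

Put $\zeta=\varepsilon^2/\ell$, take $\zeta'$ from Lemma \ref{rank}, and let
$T=\lceil1/\zeta'\rceil$.
A \emph{ladder} is a finite sequence of lengths, each far above the previous one.
We require it to be so long that every colouring of its pairs with
$\lceil2/\zeta\rceil$ colours has a monochromatic subsequence of $T^2+1$ terms.
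Ladders exist by Ramsey's theorem.

Choose $\ell/\gamma\leq L_1<L_2<\ldots$ so that consecutive terms are the ends of a
ladder.
The \emph{type} of a block $I$ is the group $G_I\leq A^\ell$.
There are finitely many types.
Take a uniform position, and for each $p$ record the frequencies of the types in the
$L_p$-window which contains it.
These vectors form a bounded reverse martingale, so the squares of its increments have
bounded expected sum.
Hence for some $p$, bounded independently of $n$, the lengths $L=L_p$ and $M=L_{p+1}$
have the following property.
If $\tau_W$ is the $\ell^1$-distance between the frequencies in an $L$-window $W$ and
in the $M$-window containing it, then the average of $\tau_W$ is at most $\gamma$.

Let $w_W(\beta)$ be the mean weight of $\mu_\beta$ on $G_W$.
It is additive over blocks.
For an $M$-window $J$ let $\beta_J$ be the least $\beta\geq\eta$ with
$w_J(\beta)\leq\sigma M$.
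By (\ref{gibbs}), $\beta w_J(\beta)\leq M$, so $\beta_J=O(1)$.
For $W\subseteq J$ we put $\beta_W=\beta_J$.

The function
$$\Phi(u)=\sum_J\bigl(w_J(\beta_J-u)-w_J(\beta_J+u)\bigr),\qquad0<u<\eta,$$
is nondecreasing with values in $[0,n]$.
So we can fix $t=\kappa^{2j}$, with $1\leq j\leq\lceil1/\kappa\rceil$, such that
$\Phi(2t)-\Phi(\kappa t)\leq\kappa n$.
Since $\gamma$ was chosen after $\kappa$, we have $\gamma\leq\kappa t$.

We give each block $I$ a parameter $b_I\in\{\beta_I-t,\beta_I+t\}$.
If $\beta_I=\eta$, we take the plus sign.
On any other $L$-window $W$ we choose the signs so that $\sum_Iw_I(b_I)$ is within
$\tau_WL+\ell$ of $\sigma L$.
This is possible because all plus signs give at most $(\sigma+\tau_W)L$, all minus
signs give at least $(\sigma-\tau_W)L$, and one sign changes the sum by at most
$\ell$.

Draw $(S,e)$ from $P_{b_I}$ independently on each block $I$.
For $L\leq m\leq M$ we have
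\begin{equation}\label{weights}
\EE\wt(e)\leq(\sigma+2\gamma)n,\qquad
\sum_{|W|=m,\ \beta_W>\eta}\bigl(\sigma m-\EE\wt(e_W)\bigr)_+\leq2\gamma n.
\end{equation}
The choice of $t$ gives
\begin{equation}\label{robust}
\sum_I\bigl(w_I(b_I-t/2)-w_I(b_I)\bigr)\leq\kappa n.
\end{equation}
Let $D_W$ be the relative entropy of $(S\cap W,e_W)$ with respect to $P_{\beta_W}$.
It is additive over blocks.
On one block the word contributes
$$\int_0^t|w_I(\beta_I\pm u)-w_I(\beta_I\pm t)|\,du
\leq\kappa t\ell+t\,|w_I(\beta_I\pm\kappa t)-w_I(\beta_I\pm t)|,$$
and the support, given the word, contributes $O(t^2\ell)$.
Therefore
\begin{equation}\label{divergence}
\sum_{|W|=m}D_W=O(\kappa tn).
\end{equation}

For $K\leq G$ put $v(K)=\EE\log|G(S)/K(S)|$, so that $v(K)\leq\ind K$.
For an $m$-product this is a sum of terms $v_W(K)$ over the $m$-windows.

\begin{lemma}\label{erasure}
Let $K\leq G$ be an $m$-product, $L\leq m\leq M$.
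Let $B$ be the union of the $m$-windows with $v_W(K)>2\theta m$.
Then
$$\Delta_m(K)\leq v(K)+|B|+O_\varepsilon(\kappa tn).$$
\end{lemma}

\begin{proof}
Each window contributes at most $m$ to $\Delta_m(K)$.
Discard the windows in $B$, those with $D_W>\theta m$, and those with $\beta_W>\eta$
and $\EE\wt(e_W)<(\delta+\omega/2)m$.
By (\ref{weights}) and (\ref{divergence}) their total length is at most
$|B|+O_\varepsilon(\kappa tn)$.

On a remaining window let $z$ be uniform on $K_W(S\cap W)$.
The pair $(S\cap W,z)$ has relative entropy $D_W+v_W(K)\leq3\theta m$ with respect to
$P_{\beta_W}$.
Apply Lemma \ref{fk}(c) to this pair and to $(S\cap W,e_W)$.
It shows that the mean weights of $z$ and $e_W$ differ by $O(\sqrt\theta m)$.
So either $\beta_W=\eta$ or $\EE\wt(z)\geq\delta m$.
Since $z\in K_W$, Lemma \ref{compare} gives
$\Ent(G_W)-\Ent(K_W)\leq D_W+v_W(K)$.
\end{proof}

On each block let $G'_I$ maximize $\EE\log|K(S\cap I)|-\theta\log|K|$ over
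$K\leq G_I$.
Then $G'_I$ satisfies the hypothesis of Lemma \ref{cheap}.
For $G'=\prod_IG'_I$ we also have $v_I(G')\leq\theta\log|G_I/G'_I|\leq\theta\ell$.
So (\ref{margin}) and Lemma \ref{erasure}, with $m=L$ and $B=\emptyset$, give
$(\eta-\theta)\ind G'\leq O_\varepsilon(\kappa tn)$.
Thus
\begin{equation}\label{gprime}
\ind G'=O_\varepsilon(\kappa tn).
\end{equation}
Put $E^*=E\cap G'$ and $\rho=\sqrt\kappa\,t$.

\subsection{Converting Random Support into Covering}

\begin{lemma}\label{cover}
Let $K_0\leq G'$ and $\ind K_0\leq\rho n$.
A uniform word from any coset of $K_0$ in $G'$ has expected Hamming distance at most
$(\sigma+\omega)n$ from $(E^*)^{[M]}$.
\end{lemma}

\begin{proof}
\emph{Step 1. We pass to a product of blocks.}
Let $P$ be an $\ell$-product, $K\leq P$ and $\log|P/K|\leq xn$.
Start with $F=\emptyset$.
As long as some factor $P_I$ has an image of size greater than
$q^{x\ell/\varepsilon}$ in $P/(K+P(F))$, add the block $I$ to $F$.
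Each addition divides the size of the quotient by more than $q^{x\ell/\varepsilon}$.
So we stop with $|F|\leq\varepsilon n$.
Then $K+P(F)$ contains an $\ell$-product whose factors have index at most
$q^{x\ell/\varepsilon}$ in the factors of $P$.

Apply this to $K_0\leq G'$ and call the resulting product $G^0$.
Then $\ind G^0=O_\varepsilon(\rho n)$.
Adding a uniform element of $G'(F)$ changes at most $\varepsilon n$ letters of our
word and makes its law invariant under $G^0$.
So it suffices to prove the bound $(\sigma+\omega/2)n$ for a uniform word of a coset
$a+G^0$, where $a\in G'$.

\smallskip
\emph{Step 2. We isolate a small quotient.}
Let $(m_p)$ be the ladder from $L$ to $M$.
For $K\leq G^0$ put
$$C^p=(E\cap G^0)^{[m_p]},\qquad r_p(K)=\log|G^0/(K+C^p)|.$$
The group $C^p$ has index at most $|G/G^0|$ in $E^{[m_p]}$.
Hence for $p<p'$ and every $m_p$-product $K\leq G^0$, inequality (\ref{margin}) gives
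\begin{equation}\label{margin0}
\Delta_{m_p}(K)\geq r_{p'}(K)+\eta\ind K-2\gamma n.
\end{equation}

Let $\mathcal K_p$ consist of the $m_p$-products $K\leq G^0$ with
$\log|G^0_W/K_W|\leq\theta m_p$ on every $m_p$-window.
These classes increase with $p$.
For $p<p'$ the minimum of $v-r_{p'}$ on $\mathcal K_p$ lies in $[-n,n]$.
Pass to a subsequence $m_0,\ldots,m_{T^2}$ of the ladder on which any two of these
minima differ by at most $\zeta n$.
Let $K_1$ minimize $v-r_{T^2}$ on $\mathcal K_0$.
By Lemma \ref{cut}(b), $r_{p'}(K_1)\geq r_{T^2}(K_1)$.
Therefore
\begin{equation}\label{minimal}
v(K_1)-r_{p'}(K_1)\leq v(K)-r_{p'}(K)+\zeta n
\qquad(p<p',\ K\in\mathcal K_p).
\end{equation}

Comparison with $G^0\in\mathcal K_0$ gives $v(K_1)-r_{T^2}(K_1)\leq\ind G^0$.
The set $B$ of Lemma \ref{erasure} for $K_1$ has size at most $(\ind G^0)/\theta$.
That lemma and (\ref{margin0}) now give $\ind K_1=O_\varepsilon(\rho n)$.

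\smallskip
\emph{Step 3. We construct a light word $z\in a+G^0$ which is uniform modulo $K_1$.}
Apply the procedure of Step 1 to $K_1\leq G^0$.
We get a new set $F$, with $|F|\leq\varepsilon n$, and an $\ell$-product
$G^1\leq K_1+G^0(F)$.
Every block satisfies $\log|G'_I/G^1_I|=O_\varepsilon(\rho\ell)$.

Let $g$ be uniform on $G^0$ and independent of $S$.
Consider a block $I$ outside $F$, and fix $g_I$.
The event that the coset $a_I+g_I+G^1_I$ meets $G'_I(S\cap I)$ is increasing in $S$.
By Lemma \ref{cheap} and the choice of $\kappa$, it has probability at least
$q^{-\varepsilon t\ell}$.
By the FKG inequality, the law of $S\cap I$ conditioned on this event stochastically
dominates the original law.
By Strassen's theorem \cite{Strassen}, such domination is realized by a monotone
coupling.
So we can enlarge $S\cap I$ to a set $S^+_I$ which, given $g_I$, has the conditioned
law.
Choose a word $u_I$ of the coset supported in $S^+_I$.

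For $I\subseteq F$ put $S^+_I=I$ and $u_I=a_I+g_I$.
Treat different blocks independently, and let $S^+=\bigcup_IS^+_I$.
Given all these choices, let $e^0$ be uniform on $G^0(S)$.
Put $z=e^0+u$.

The word $z$ has independent blocks.
It is uniform on $a+G^0$ modulo $G^1$, and its law is invariant under $G^0(F)$.
Hence it is uniform modulo $K_1$.

We compare $z$ with $e$.
Let $\bar w(K)$ be the mean weight of $U_K$.
It is the sum over positions $i$ of $1-1/k_i$, where $k_i$ is the size of the
projection of $K$ to position $i$.
Thus $\EE\,\bar w(G(S))=\EE\wt(e)$.
For $I$ outside $F$, Jensen's inequality applied to $q^{t\wt/2}$ gives
$$\frac t2\,\EE\,\bar w(G_I(S^+_I))
\leq\varepsilon t\ell+F_{G_I}(b_I-t/2)-F_{G_I}(b_I)
\leq\varepsilon t\ell+\frac t2\,w_I(b_I-t/2).$$
By (\ref{robust}), $\EE\,\bar w(G(S^+))\leq\EE\wt(e)+O(\varepsilon n)$.
Next apply Lemma \ref{fk}(c) to $(S,e^0)$ on each block.
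The relative entropies with respect to $P_{b_I}$ sum to
$v(G^0)\leq\varepsilon^2n$.
So $\EE\,\bar w(G^0(S))\geq\EE\wt(e)-O(\varepsilon n)$.

A position at which the projections of $G^0(S)$ and $G(S^+)$ differ contributes at
least $1/q$ to the difference of their mean weights.
Hence the expected number of such positions is $O(\varepsilon n)$.
At any other position $i$, given $S$, $S^+$ and $u$, the letter $z_i$ is uniform on
the projection of $G(S)$.
Write $S_i$ for the indicator of $i\in S$.
We have shown that the total variation distances between $(S_i,z_i)$ and $(S_i,e_i)$
sum to $O(\varepsilon n)$.

In particular (\ref{weights}) holds for $z$, with $O(\varepsilon)$ in place of
$2\gamma$.
Moreover $H(z\mid S)\geq H(e\mid S)-v(G^0)$, and by continuity of entropy
$$H(S\mid z)\leq\sum_iH(S_i\mid z_i)\leq\sum_iH(S_i\mid e_i)+O(\sqrt\varepsilon n)
=H(S\mid e)+O(\sqrt\varepsilon n).$$
Since $H(z)=H(S)+H(z\mid S)-H(S\mid z)$, we get
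$H(z)\geq H(e)-O(\sqrt\varepsilon n)$.

\smallskip
\emph{Step 4. We bound the entropy of $z$ in quotients.}
Let $p<p'$ and let $K\leq G^0$ be an $m_p$-product.
By Step 3, (\ref{gibbs}) and (\ref{divergence}), the numbers
$D(z_W\|\mu_{\beta_W})$ over the $m_p$-windows sum to $O(\sqrt\varepsilon n)$.
Lemma \ref{compare} and (\ref{margin0}) give the rough bound
\begin{equation}\label{rough}
H(z\bmod K)\geq r_{p'}(K)+\eta\ind K-O(\sqrt\varepsilon n).
\end{equation}

We claim also the fine bound
\begin{equation}\label{fine}
H(z\bmod K)\geq r_{p'}(K)-\zeta n\qquad\mbox{if }K\cap K_1\in\mathcal K_p.
\end{equation}
Given $S$, $u$ and $z\bmod K_1$, the word $z$ is uniform on a coset of $K_1(S)$.
Therefore
\begin{align*}
H(z\bmod K)&\geq H(z\bmod(K+K_1))+H(z\bmod K\mid S,u,z\bmod K_1)\\
&=\log|G^0/(K+K_1)|+v(K\cap K_1)-v(K_1)\\
&\geq r_{p'}(K+K_1)+r_{p'}(K\cap K_1)-r_{p'}(K_1)-\zeta n,
\end{align*}
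where the last line uses (\ref{minimal}).
The inclusion $(K\cap K_1)+C^{p'}\leq(K+C^{p'})\cap(K_1+C^{p'})$ shows that
$r_{p'}(K+K_1)+r_{p'}(K\cap K_1)\geq r_{p'}(K)+r_{p'}(K_1)$.
This proves (\ref{fine}).

\smallskip
\emph{Step 5. We make the syndrome almost uniform.}
For a random word $y\in a+G^0$ put
$$\df_p(y)=\log|G^0/C^p|-H(y\bmod C^p).$$
This number lies in $[0,n]$.
Suppose that $y$ has independent $m_p$-windows.
Then by Lemma \ref{cut} the sequence $\df_p(y),\df_{p+1}(y),\ldots$ is nonincreasing.
If also $p<p'$ and $\df_p(y)-\df_{p'}(y)\leq\zeta'n$, then Lemma \ref{rank} gives an
$m_p$-product $K\leq G^0$ with
\begin{equation}\label{formula}
\df_{p'}(y)\leq r_{p'}(K)-H(y\bmod K)+\zeta n.
\end{equation}

We use this twice.
First choose $p$ and $p'=p+T$ with $\df_p(z)-\df_{p'}(z)\leq\zeta'n$, and let $K$
satisfy (\ref{formula}) for $z$.
By (\ref{rough}), $\ind K=O(\sqrt\varepsilon n)$.
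Also
$$\df_{p'}(z+U_K)=r_{p'}(K)-H(z\bmod(K+C^{p'}))\geq\df_{p'}(z)-\zeta n.$$
Let $B$ be the union of the $m_p$-windows with
$\log|G^0_W/(K\cap K_1)_W|>\theta m_p$.
Then $|B|=O(\sqrt\varepsilon n/\theta)$.
With $P=G^0(B)$ we have $(K+P)\cap K_1\in\mathcal K_p$.
Put $z'=z+U_P$ and $z''=z'+U_K$.
The last display and (\ref{kv}) give $\df_{p'}(z')\leq\df_{p'}(z'')+\zeta n$.

Next choose $j$ with $p\leq j<p'$ and $\df_j(z'')-\df_{j+1}(z'')\leq\zeta'n$.
Let the $m_j$-product $K'$ satisfy (\ref{formula}) for $z''$ and the indices $j,j+1$.
Put $K''=K'+K+P$.
Then
$$H(z''\bmod K')=H(z\bmod K'')+\log|K''/K'|,\qquad
r_{j+1}(K')\leq r_{j+1}(K'')+\log|K''/K'|.$$
Since $K''\cap K_1\in\mathcal K_j$, the bound (\ref{fine}) applies to $K''$.
So $\df_{j+1}(z'')\leq2\zeta n$, and hence $\df_{p'}(z')\leq3\zeta n$.

Let $C=(E\cap G^0)^{[M]}$.
By Lemma \ref{cut}(c), the word $z'+U_C$ has relative entropy at most $3\zeta n$ with
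respect to the uniform law on $a+G^0$.
Marton's inequality \cite{Marton} says that a law on $k$ coordinates, with relative
entropy $D$ with respect to a product law, can be coupled with that law so that the
expected number of differing coordinates is $O(\sqrt{kD})$.
Our coordinates are the $n/\ell$ blocks.
So a uniform word of $a+G^0$ can be coupled with $z'+U_C$ at expected Hamming distance
$O(\sqrt{\zeta\ell}\,n)=O(\varepsilon n)$.
Its expected distance from $C\leq(E^*)^{[M]}$ is therefore at most
$$\EE\wt(z)+|B|+O(\varepsilon n)\leq(\sigma+\omega/2)n.$$
\end{proof}

\subsection{Converting Covering into Codeword}

We build a random word $c\in E^*$ from left to right, one $M$-window $J$ at a time.
The continuations on $J$ which keep the word a prefix of an element of $E^*$ form a
coset of $E^*_J$ in $G'_J$.
With probability $\varepsilon$ we take a uniform element of this coset.
Otherwise we take its lightest element, with ties broken in a fixed way.

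For any window $W$ of length at least $M$ put $O_W=c_W\bmod E^*_W$.
This coset is determined by the letters before $W$.
The run of our rule on $W$ depends on those letters only through $O_W$.
We shall show that the cosets $O_J$ are almost invariant under subgroups of small
index.
Then Lemma \ref{cover} will bound the weight of $c$.

Let $M\leq m\leq N$.
Consider an $N$-window $V$ and its $m$-windows $W_1,W_2,\ldots$.
Let $Z_j=s_j(c_V)$ be the prefix syndromes with respect to $E^*_V$.
They are functions of $O_V$.
Write $c_{<j}$ for the part of $c_V$ before $W_j$.
The law of $c_{<j}$ given $O_V$ depends only on $Z_{j-1}$.

Condition on $Z_{j-1}=\tau$ and fix a word $y$ in the coset $\tau$.
Define $X_j,Y_j\in G'_{W_j}/E^*_{W_j}$ by
$$s_j(y,X_j)=Z_j,\qquad s_j(c_{<j}-y,Y_j)=0.$$
Under this conditioning $X_j$ and $Y_j$ are independent, $X_j$ and $Z_j$ determine
each other, and $O_{W_j}=X_j+Y_j$.
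Hence
$$\sum_jH(O_{W_j})-H(O_V)\geq
\sum_j\bigl(H(X_j+Y_j\mid Z_{j-1})-H(X_j\mid Z_{j-1})\bigr)\geq0.$$
So $f(m)=\sum_{|W|=m}H(O_W)$ is nonincreasing in $m$, with values in $[0,n]$.

Put $\xi=\min(\varepsilon\gamma,\varepsilon^2/M)$.
Choose $m\geq M$, and $N$ far above $m$, such that
$C_\xi\,(f(m)-f(N))\leq\xi n$.
For each $V$, $j$ and $\tau$ apply Lemma \ref{inverse} to $X_j$ and $Y_j$, with
$u=\xi$ and a constant $Z$.
We get a group $K_j$, depending on $Z_{j-1}$, with
$E^*_{W_j}\leq K_j\leq G'_{W_j}$ and
\begin{gather}
H(Y_j\bmod K_j\mid Z_{j-1}=\tau)\leq\xi m,\label{inside}\\
\sum_{V,j}\bigl(H(O_{W_j}+U_{K_j}\mid Z_{j-1})-H(O_{W_j}\mid Z_{j-1})\bigr)
\leq2\xi n.\label{invariant}
\end{gather}
In (\ref{invariant}) we have replaced $X_j$ by $X_j+Y_j$, using (\ref{kv}).
Let $K$ be the product of all the groups $K_j$.
It is a random $m$-product.

We claim that always $\ind K\leq\rho n$.
Fix a value of $O_V$.
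This fixes $K_V$ and all $X_j$, and $Y_j$ has the same law as when only $Z_{j-1}$ is
given.
So (\ref{inside}) gives $H(c_V\bmod K_V)\leq\xi N$.
Put $Q=K_V\cap E^*_V$.
Since $c_V\bmod E^*_V$ is fixed, also $H(c_V\bmod Q)\leq\xi N$.
On the other hand, each $M$-window is chosen uniformly with probability
$\varepsilon$.
By Lemma \ref{cut} and concavity of entropy,
$$H(c_V\bmod Q)\geq\varepsilon\sum_{J\subseteq V}\log|E^*_J/Q_J|
=\varepsilon\log|E^*_V/Q|.$$
Sum over $V$ and use $\log|E/E^*|\leq\ind G'$.
We get
$$\log|E^{[N]}/(K\cap E^{[N]})|\leq\gamma n+\ind G'.$$
By (\ref{closure}) and (\ref{gprime}),
$\ind K=O_\varepsilon(\kappa tn)\leq\rho n$, as claimed.

For an $M$-window $J$ let $d_J$ be the maximum, over the cosets of $K_J$ in $G'_J$, of
the mean distance from a word of the coset to $E^*_J$.
The group $K^{[M]}$ has the same index as $K$.
So Lemma \ref{cover} gives $\sum_Jd_J\leq(\sigma+\omega)n$ for every outcome.

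Condition again on $Z_{j-1}$ only.
Let $\tilde c$ be the word on $W_j$ obtained by running our rule in the coset
$O_{W_j}+U_{K_j}$.
The law of this coset is invariant under $K_j$.
Let $J\subseteq W_j$ be an $M$-window.
Adding to the coset a word of $K_j$ which vanishes before $J$ does not affect the run
before $J$, and it shifts the admissible coset on $J$ by the restriction of that word.
So, given the earlier letters of $\tilde c$, the admissible coset on $J$ has a law
invariant under $K_J$.
Hence the conditional mean weight of $\tilde c_J$ is at most $d_J+\varepsilon M$.

Both words determine their cosets and follow the same rule within them.
Therefore
$$D(c_{W_j}\|\tilde c)=D(O_{W_j}\|O_{W_j}+U_{K_j})=H(O_{W_j}+U_{K_j})-H(O_{W_j}).$$
By (\ref{invariant}) these numbers have expected sum at most $2\xi n$.
Split each of them over the $M$-windows by the chain rule, and apply Pinsker's
inequality to the conditional laws of $c_J$ and $\tilde c_J$ given the same earlier
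letters.
The $n/M$ total variation distances have expected sum $O(\sqrt{\xi n\cdot n/M})$.
Consequently
$$\EE\wt(c)\leq(\sigma+\omega+\varepsilon)n+O(\sqrt{\xi M}\,n)
\leq(\alpha-\omega/2)n.$$

It remains to see that $c$ starts early.
Let $W$ be the first of the $1/\varepsilon$ windows of length $\varepsilon n$.
For large $n$, the pair $(G,E)$ has value at most $\nu+\gamma$ on each of them.
So its value on $W$ is at least $\nu-2\gamma/\varepsilon$.
Since $\nu\geq3\eta$, we get
$$\log|E^*_W|\geq\log|E_W|-\ind G'
\geq(2\eta-2\gamma/\varepsilon)\varepsilon n-\ind G'\geq\eta\varepsilon n.$$
Thus at least $\eta\varepsilon n/M$ of the $M$-windows $J\subseteq W$ have
$E^*_J\neq0$.
The probability that $c_W=0$ is at most
$(1-\varepsilon/2)^{\eta\varepsilon n/M}$, which is below $\varepsilon$ for large $n$.

If $c_W\neq0$, then $\wt(c)\geq\alpha(1-\varepsilon)n$, because $E^*$ is good.
Hence $\EE\wt(c)\geq\alpha(1-\varepsilon)^2n$.
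This contradicts the upper bound and proves Theorem \ref{main}.
\hfill$\Box$

\section{Conclusions}

For linear tree codes of bounded lag and unbounded depth, random convolution gives the
best possible relation between rate, distance and alphabet.
Neither algebraic structure nor dependence on time improves it.

Our argument uses limits and Ramsey's theorem, and it gives no useful estimate of
$n_0$.
It would be interesting to know how deep a linear tree code above the
Gilbert--Varshamov bound can be.
Theorem \ref{main} holds in particular for lag $1$, but then short windows impose
further restrictions, and we do not claim that the bound is attained.

The main open question is whether linearity is needed.
We use it both in the inverse theorem and in the correlation inequality.
A nonlinear tree code above the bound would separate linear codes from general ones.

\end{document}
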